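\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\w}{\mathbf w}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}

\title[Recovering the top eigenvalue from the bulk]{Recovering the top eigenvalue from the bulk for some heavy-tailed tridiagonal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the $N\times N$ discrete Schr\"odinger matrix whose i.i.d.\ potential is scaled by $N^{-\alpha}$ and has power tails of the critical index $1/\alpha$, so that the top eigenvalue stays random as $N\to\infty$. We ask whether it can be read off from the eigenvalues within $O(1/N)$ of a bulk energy $2\cos\kappa$. For $\alpha>1/2$ we find the joint limits of the outliers and of this bulk window, whose centre is randomized over one level spacing. A single sample of the limiting bulk process determines the moduli of all outliers. If $\kappa/\pi$ is rational, it also determines their signs, and hence the top eigenvalue. If $\kappa/\pi$ is irrational, it is independent of the signs. In the irrational case we also show that the level repulsion exponent equals the tail index, with an explicit correction, and we find the logarithmic asymptotics of large gap probabilities. The reconstruction uses the Fourier--Bohr coefficients of the limiting characteristic polynomial.
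\end{abstract}

\maketitle

\section{Introduction}

Let $H_N^\infty$ be the adjacency matrix of the path on $\{1,\dots,N\}$, and let $\mathfrak a(1),\dots,\mathfrak a(N)$ be independent copies of a real random variable $\mathfrak a$. The random Schr\"odinger operator with vanishing potential is the tridiagonal matrix
\begin{equation}
H_N^\alpha=H_N^\infty+N^{-\alpha}\operatorname{diag}(\mathfrak a(1),\dots,\mathfrak a(N)).
\end{equation}
Write $\lambda_1(N)\ge\dots\ge\lambda_N(N)$ for its eigenvalues. Han \cite[Theorems 1.1(3) and 1.3]{Han} showed that the tail index $1/\alpha$ is critical for $\lambda_1(N)$. At this index the eigenvalues above $2$ converge to the image of a Poisson process under $x\mapsto\sqrt{x^2+4}$, and $\lambda_1(N)$ converges to a function of a Fr\'echet variable.

The bulk of the spectrum has been studied separately. At fixed coupling the local statistics are Poisson; see Minami \cite{Min} and, for bounded singular laws, \cite{Han2}. For $\alpha=1/2$ and a centred potential with three moments, Kritchevski, Valk\'o and Vir\'ag \cite{KVV} obtained a limit process $\mathrm{Sch}_\tau$, related to the Brownian carousel of \cite{VV}. Killip and Stoiciu \cite{KS} described the transition from Poisson to clock statistics for CMV matrices. For symmetric heavy tails of index $\beta$, Mallick and Dolai \cite{MD} obtained clock statistics when $\alpha-1/\beta>1/2$, a range in which there are no outliers. Localization for heavy-tailed potentials is studied in \cite{BT,CMS}. We know of no earlier bulk limit at the critical index.

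In this work we ask how the two parts of the spectrum are related:
\begin{quote}
\emph{At the critical index, do the eigenvalues in one microscopic window of the bulk determine the top eigenvalue?}
\end{quote}
Wigner matrices suggest that they do not. With tails of index four the top eigenvalue also stays random \cite{Dia}, while the bulk statistics are those of the GOE \cite{Agg}. For $H_N^\alpha$ with $\alpha>1/2$ we show that, in the limit, the window always determines the operator norm. Whether it determines the top eigenvalue depends on the arithmetic of the energy.

We use two ideas from earlier work. The rotating frame for transfer matrices and the relative phase come from \cite{KS,KVV,VV}. Recovering a system with rationally independent lengths from the frequencies in its spectrum goes back to Gutkin and Smilansky \cite{GS} and Kurasov and Nowaczyk \cite{KN}, who treated finite quantum graphs. In our limit the scatterers are dense, and we use their density to recover the signs.

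\subsection{Statement of main results}

Throughout the paper we assume that
\begin{equation}\label{tails}
\alpha>\tfrac12,\qquad \beta=\tfrac1\alpha,\qquad \lim_{t\to\infty}t^\beta\,\PP(\pm\mathfrak a>t)=C_\pm,
\end{equation}
with $0<C_+<\infty$ and $0\le C_-<\infty$. Fix $\kappa\in(0,\pi)$ and put $E=2\cos\kappa$, $\rho=2\sin\kappa$. With $v=N^{-\alpha}\mathfrak a$, let $E_N=E+\EE[v;|v|\le\rho]$. Then $E_N\to E$, and $E_N=E$ if $\mathfrak a$ is symmetric. The bulk window is the point process
\begin{equation}
\X_N=\Big\{\frac N\rho\big(E_N-\lambda_i(N)\big)-U:\ 1\le i\le N\Big\},
\end{equation}
where $U$ is uniform on $[0,\pi]$ and independent of everything else. The free level spacing is $\pi$ in these units, so $U$ moves the window by at most one spacing, as in the process $\mathrm{Sch}^*_\tau$ of \cite{KVV}. Point processes carry the vague topology. We write $\mu_1(N),\mu_2(N),\dots$ for the eigenvalues in order of decreasing modulus.

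We now define the limit. Let $\nu$ be the measure on $\mathbb R\setminus\{0\}$ with $\nu(\{\pm s>t\})=C_\pm(\rho t)^{-\beta}$. Let $\mathbb T_\kappa$ be the closed subgroup of the unit circle generated by $e^{2i\kappa}$. Let $\Pi=\{(x_j,s_j,\eta_j)\}$ be a Poisson process on $[0,1]\times\mathbb R\times\mathbb T_\kappa$ with intensity $dx\otimes\nu\otimes\mathrm{Haar}$, labelled so that $|s_1|>|s_2|>\cdots$. Put
\[
\mu_j=\sgn(s_j)\sqrt{4+\rho^2s_j^2},\qquad \lambda_\infty=\max_j\mu_j,
\]
and, for $0<\eps\le1$,
\[
D(y)=\begin{pmatrix}e^{iy}&0\\0&e^{-iy}\end{pmatrix},\qquad
A(\eta)=i\begin{pmatrix}1&-\eta\\ \bar\eta&-1\end{pmatrix},\qquad
b_\eps=\int_{\eps<|s|\le1}s\,\nu(ds).
\]
For $z\in\mathbb C$, define $\w^\eps_t(z)\in\mathbb C^2$, $0\le t\le 1$, as follows. It starts at $(1,1)^T$. At each time $x_j$ with $|s_j|>\eps$ it is multiplied by $I+s_jA(\eta_j)$. Over an interval of length $t$ free of such times it is multiplied by $D((z+U-b_\eps)t)$. For a limit point $\vartheta$ of $(N+1)\kappa$ modulo $\pi$, set
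\begin{equation}\label{Feps}
F^\eps(z)=\frac1{2i}\,(e^{i\vartheta},-e^{-i\vartheta})\,\w_1^\eps(z).
\end{equation}

\begin{theorem}\label{thm1}
Assume \eqref{tails}. As $\eps\to0$, $F^\eps$ converges locally uniformly in probability to an entire function $F\not\equiv0$ with only real zeros. Let $\X$ be its zero set, with multiplicities. If $N\to\infty$ with $(N+1)\kappa\to\vartheta$ modulo $\pi$, then
\[
\big(\X_N,\ \lambda_1(N),\ (\mu_j(N))_{j\ge1}\big)\overset{law}\longrightarrow\big(\X,\ \lambda_\infty,\ (\mu_j)_{j\ge1}\big).
\]
If $\kappa/\pi$ is irrational, the limit law does not depend on $\vartheta$, and the convergence holds along all $N$. If $\kappa/\pi$ is rational with denominator $q$, it holds along each residue class modulo $q$.
\end{theorem}

The next theorem answers our question. We say that $\X$ \emph{determines} a random variable if that variable is almost surely a measurable function of $\X$.

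\begin{theorem}\label{thm2}
Assume \eqref{tails}.
\begin{enumerate}
\item (Every bulk energy) $\X$ determines $(|\mu_j|)_{j\ge1}$. It also determines $(x_j)_{j\ge1}$ up to the simultaneous reflection $x_j\mapsto1-x_j$. The limiting operator norm is given by the following formula. There is a deterministic sequence $T_k\to\infty$ such that, almost surely, the limits
\[
G(z)=\lim_{R\to\infty}\prod_{y\in\X,\,|y|<R}\Big(1-\frac zy\Big),\qquad
\widehat G(t)=\lim_{k\to\infty}\frac1{2T_k}\int_{-T_k}^{T_k}G(x)e^{-itx}\,dx
\]
exist for all $z\in\mathbb C$ and $t\in\mathbb R$, and
\begin{equation}\label{norm}
\mu_1^2=\frac{4-E^2r^2}{1-r^2},\qquad\text{where } r=\max_{|t|<1}\frac{|\widehat G(t)|}{|\widehat G(1)|}.
\end{equation}
\item (Rational case) If $\kappa/\pi\in\mathbb Q$, then $\X$ determines $(\mu_j)_{j\ge1}$, and hence $\lambda_\infty$.
\item (Irrational case) If $\kappa/\pi\notin\mathbb Q$, then $(\sgn\mu_j)_{j\ge1}$ is independent of $\X$. With $p=C_+/(C_++C_-)$,
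\[
\PP\big(\lambda_\infty=|\mu_j|\ \big|\ \X\big)=p(1-p)^{j-1},\qquad j\ge1.
\]
\end{enumerate}
Thus $\X$ determines $\lambda_\infty$ if and only if $\kappa/\pi\in\mathbb Q$ or $C_-=0$.
\end{theorem}

For finite matrices, any given accuracy is reached with a window of width $O(1/N)$.

\begin{corollary}\label{cor}
Assume \eqref{tails}, let $N\to\infty$ as in Theorem \ref{thm1}, and let $\gamma>0$. There are $R<\infty$ and a continuous function $\Phi$ of a point configuration, depending only on the points in $[-R,R]$, such that
\[
\limsup_N\PP\big(\big|\Phi(\X_N)-\|H_N^\alpha\|\big|\ge\gamma\big)<\gamma.
\]
If $\kappa/\pi\in\mathbb Q$ or $C_-=0$, the same statement holds with $\lambda_1(N)$ in place of $\|H_N^\alpha\|$.
\end{corollary}

The tail of $\mathfrak a$ is also visible in the small gaps of $\X$. Write $\X[0,h]$ for the number of points in $[0,h]$, and let
\[
B=\frac{\beta\,(C_++C_-)}{\rho^{\beta}}\,\frac{\Gamma(1+\beta)}{\Gamma(1+\beta/2)^2}.
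\]

\begin{theorem}\label{thm3}
Assume \eqref{tails} and $\kappa/\pi\notin\mathbb Q$. Then $\X$ is stationary, and the following hold.
\begin{enumerate}
\item (Repulsion) As $h\to0$,
\[
\PP(\X[0,h]\ge2)=h^{2+\beta}\exp\Big(\big(2\sqrt B+o(1)\big)\sqrt{\log(1/h)}\Big).
\]
\item (Large gaps) As $h\to\infty$,
\[
\PP(\X[0,h]=0)=\exp\Big(-(1+o(1))\frac h\pi\log h\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The power $h^{2+\beta}$ is that of a beta ensemble whose Dyson index is the tail index of $\mathfrak a$. For $\mathrm{Sch}_\tau$, the first probability decays faster than every power of $h$, and the second decays like $e^{-ch^2}$ \cite[Theorems 8 and 12]{KVV}.
\end{remark}

\begin{remark}
The shift $U$ matters in Theorem \ref{thm2}(3). If $U$ were also observed, the argument of $\widehat G(1)$ would reveal the total phase shift of the potential modulo $\pi$; see \eqref{coef}. The condition $\alpha>1/2$ is equivalent to $\sum_js_j^2<\infty$. We make no claim about $\alpha\le1/2$.
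\end{remark}

\subsection{Plan of the paper}
Section \ref{sec2} constructs $F$, computes its Fourier--Bohr coefficients and proves Theorem \ref{thm1}. Section \ref{sec3} proves Theorem \ref{thm2} and Corollary \ref{cor}. Section \ref{sec4} proves Theorem \ref{thm3}.

\section{Proof of Theorem \ref{thm1}}\label{sec2}

We begin with three lemmas on the limit. For $K\ge1$, let $\EE_K$ denote expectation conditioned on $\{|s_1|\le K\}$. The probability of this event tends to one as $K\to\infty$. Put $J=\operatorname{diag}(i,-i)$. Since $\mathbb T_\kappa\ne\{1\}$, the Haar mean of $A(\eta)$ is $J$.

\begin{lemma}\label{lemL2}
$F^\eps$ converges locally uniformly in probability to an entire function $F$, which is real on $\mathbb R$, and
\begin{equation}\label{L2}
\EE_K|F(z)-F^\eps(z)|^2\le C_K\,\eps^{2-\beta}e^{2|\im z|},\qquad z\in\mathbb C.
\end{equation}
Almost surely, $|F(z)|\le C(1+|z|)^{3/2}e^{|\im z|}$ for all $z$, with a finite random $C$.
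\end{lemma}

\begin{proof}
Condition on $U$ and on $|s_1|\le K$. Let $\widetilde\Pi$ be the compensated Poisson measure, and put $z'=z+U+\int_{1<|s|\le K}s\,\nu(ds)$. Duhamel's formula gives
\[
\w^\eps_t=D(z't)\binom11+\int_{x\le t,\ \eps<|s|\le K}D(z'(t-x))\,sA(\eta)\,\w^\eps_{x-}\ \widetilde\Pi(dx,ds,d\eta).
\]
We have $\|D(z't)\|=e^{t|\im z|}$, $\|A(\eta)\|=2$ and $\int_{|s|\le y}s^2\,\nu(ds)=Cy^{2-\beta}$. The It\^o isometry and Gronwall's inequality give $e^{-2t|\im z|}\EE_K|\w^\eps_t|^2\le C_K$.

For $\eps'<\eps$, the difference $\w^{\eps'}-\w^\eps$ solves the equation for $\w^{\eps'}$ with a different first term, namely the above integral of $\w^\eps$ taken over $\eps'<|s|\le\eps$. The same argument therefore gives
\[
\EE_K|\w_1^{\eps'}-\w_1^\eps|^2\le C_K\,\eps^{2-\beta}e^{2|\im z|}.
\]
Hence $F^\eps$ is Cauchy in probability in the Hilbert space of entire functions with
\[
\int_{\mathbb C}|f(z)|^2e^{-2|\im z|}(1+|z|)^{-3}\,d^2z<\infty .
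\]
By the mean value inequality, $|f(z)|$ is at most a constant times $(1+|z|)^{3/2}e^{|\im z|}\|f\|$ in this space. This proves the convergence and the growth bound, and \eqref{L2} follows from Fatou's lemma. For real $z$ the two components of $\w_t^\eps$ are conjugate, so $F^\eps$ and $F$ are real on $\mathbb R$.
\end{proof}

Define the phase shifts and reflection amplitudes
\[
\delta_j=\arctan s_j,\qquad r_j=|\sin\delta_j|,\qquad
\Delta_\eps(t)=(U-b_\eps)t+\sum_{x_j\le t,\ |s_j|>\eps}\delta_j .
\]
We have $\sum_j|\delta_j-s_j|<\infty$ almost surely. By the L\'evy--It\^o construction, along $\eps=2^{-m}$ the function $\Delta_\eps$ converges almost surely, uniformly on $[0,1]$. The limit $\Delta$ is c\`adl\`ag, with a jump $\delta_j$ at $x_j$. Put
\begin{equation}\label{gj}
g_j=-i\eta_j\sin\delta_j\;e^{-i(\Delta(x_j-)+\Delta(x_j))},\qquad Z=\prod_j\sqrt{1+s_j^2}<\infty .
\end{equation}
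For a finite set $S=\{j_1,\dots,j_n\}$ with $x_{j_1}>\dots>x_{j_n}$, let
\[
\ell_S=1-2x_{j_1}+2x_{j_2}-2x_{j_3}+\cdots,\qquad g_S=g_{j_1}\bar g_{j_2}g_{j_3}\cdots,
\]
with $\ell_\emptyset=g_\emptyset=1$. Then $|\ell_S|<1$ for $S\neq\emptyset$. Almost surely $1,x_1,x_2,\dots$ are linearly independent over $\mathbb Q$, so the numbers $\pm\ell_S$ are all distinct.

\begin{lemma}\label{lemBohr}
There is a deterministic sequence $T_k\to\infty$ such that, almost surely,
\[
\widehat F(t)=\lim_{k\to\infty}\frac1{2T_k}\int_{-T_k}^{T_k}F(x)e^{-itx}\,dx
\]
exists for every real $t$. It vanishes unless $t=\pm\ell_S$ for some $S$, and
\begin{equation}\label{coef}
\widehat F(\ell_S)=\overline{\widehat F(-\ell_S)}=\frac Z{2i}\,e^{i(\vartheta+\Delta(1))}\,g_S .
\end{equation}
In particular $F\not\equiv0$.
\end{lemma}

\begin{proof}
With $\delta=\arctan s$, direct multiplication gives
\[
I+sA(\eta)=\sqrt{1+s^2}\;D(\delta/2)\begin{pmatrix}1&-i\eta\sin\delta\\ i\bar\eta\sin\delta&1\end{pmatrix}D(\delta/2).
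\]
Define $g_j^\eps$, $g^\eps_S$ and $Z_\eps$ as above, using $\Delta_\eps$ and only the points with $|s_j|>\eps$. Moving the diagonal factors to the left, we get
\begin{equation}\label{product}
\w_1^\eps(z)=Z_\eps\,D(z+\Delta_\eps(1))\prod_{|s_j|>\eps}\left[D(-zx_j)\begin{pmatrix}1&g_j^\eps\\ \bar g_j^\eps&1\end{pmatrix}D(zx_j)\right]\binom11,
\end{equation}
where factors with larger $x_j$ stand to the left. For real $x$, expanding the product gives
\[
F^\eps(x)=Z_\eps\im\Big(e^{i(\vartheta+\Delta_\eps(1))}\sum_{S\subset\{j:|s_j|>\eps\}}g_S^\eps\,e^{i\ell_Sx}\Big).
\]
So $F^\eps$ is a trigonometric polynomial, and along $\eps=2^{-m}$ each of its coefficients converges to the value stated in the lemma.

It remains to exchange the limits. Write $\|f\|_T^2=\frac1{2T}\int_{-T}^T|f|^2$. By \eqref{L2}, $\|F-F^{\eps'}\|_T\to0$ in probability as $\eps'\to0$, at a rate independent of $T$. Also $\|F^{\eps'}-F^\eps\|_T$ converges as $T\to\infty$, being the mean square norm of a trigonometric polynomial. By the triangle inequality, $\|F-F^\eps\|_T$ is Cauchy in probability as $T\to\infty$. Its limit $Y_\eps$ satisfies $\EE_KY_\eps^2\le C_K\eps^{2-\beta}$, so $Y_{2^{-m}}\to0$ almost surely.

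By a diagonal argument, choose a deterministic sequence $T_k$ such that $\|F-F^\eps\|_{T_k}\to Y_\eps$ almost surely for every $\eps=2^{-m}$. The Cauchy--Schwarz inequality gives
\[
\limsup_{k\to\infty}\ \sup_t\Big|\frac1{2T_k}\int_{-T_k}^{T_k}(F-F^\eps)(x)e^{-itx}\,dx\Big|\le Y_\eps .
\]
Letting $m\to\infty$ proves the lemma.
\end{proof}

\begin{lemma}\label{lemirr}
Let $\kappa/\pi\notin\mathbb Q$. Given $(x_j,s_j)_{j\ge1}$, the variables $\Theta_\eps=\vartheta+\Delta_\eps(1)\bmod\pi$ and $g_j^\eps$ (for $|s_j|>\eps$) are independent. Here $\Theta_\eps$ is uniform, and $g_j^\eps$ is uniform on the circle of radius $r_j$. Consequently $(\X,(|s_j|)_j)$ is independent of $(\sgn s_j)_j$, its law does not depend on $\vartheta$, and $\X$ is stationary.
\end{lemma}

\begin{proof}
Here $\mathbb T_\kappa$ is the whole circle. The function $\Delta_\eps$ does not involve the $\eta_j$, so the claim on the $g_j^\eps$ holds even after conditioning on $U$. Moreover $\Delta_\eps(1)-U$ is a function of $(x_j,s_j)_j$. This proves the first assertion.

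By \eqref{product}, $(F^\eps)^2$ is a function of $\Theta_\eps$ and the pairs $(x_j,g^\eps_j)$. Hence its conditional law depends only on $(x_j,|s_j|)_j$, and not on the signs or on $\vartheta$. The signs are independent of $(x_j,|s_j|)_j$ by the form of $\nu$. A real translation $z\mapsto z+y$ replaces $\Theta_\eps$ by $\Theta_\eps+y$ and $g_j^\eps$ by $g_j^\eps e^{-2iyx_j}$, so it preserves the law of $(F^\eps)^2$. These properties pass to the limit $F^2$, and $\X$ is a function of $F^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Put
\[
\sigma_n=\frac{\mathfrak a(n)}{\rho N^{\alpha}},\qquad m_N=\EE[\sigma_1;|\sigma_1|\le1],\qquad t_n=\sigma_n-m_N+\frac{z+U}N,\qquad A_n=A(e^{-2i\kappa n}).
\]
By \eqref{tails}, $\PP(|\sigma_1|>y)\le Cy^{-\beta}/N$ for all $y>0$. Hence
\begin{equation}\label{mom}
\EE[\sigma_1^2;|\sigma_1|\le y]\le Cy^{2-\beta}/N,\qquad m_N^2\le C/N .
\end{equation}
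The pairs $(n/N,e^{-2i\kappa n})$ equidistribute in $[0,1]\times\mathbb T_\kappa$. By the Poisson limit theorem for independent rare events, $\Pi_N=\{(n/N,\sigma_n,e^{-2i\kappa n})\}$ converges in law to $\Pi$ on each set $\{|s|>\eps\}$. We prove each remaining convergence jointly with this one.

\emph{Step 1: the characteristic polynomial.} Let $\lambda=E_N-\rho(z+U)/N$ with $z$ real. The eigenvalue equation is $u_{n+1}+u_{n-1}=(E-\rho t_n)u_n$. With $u_0=0$ and $u_1=1$ we have $u_{N+1}=\det(\lambda-H_N^\alpha)$. The variable $w_n=e^{-i\kappa(n+1)}(e^{i\kappa}u_{n+1}-u_n)$ satisfies
\[
w_0=1,\qquad w_n=w_{n-1}+it_n\big(w_{n-1}-e^{-2i\kappa n}\bar w_{n-1}\big),
\]
and $\im(e^{i\kappa(N+1)}w_N)=u_{N+1}\sin\kappa$. Choose $\vartheta_N\equiv(N+1)\kappa$ modulo $\pi$ with $\vartheta_N\to\vartheta$, and put $\mathbf v_n=(I+t_nA_n)\cdots(I+t_1A_1)(1,1)^T$. Then
\[
F_N(z):=\frac1{2i}(e^{i\vartheta_N},-e^{-i\vartheta_N})\,\mathbf v_N=\pm\sin\kappa\,\det(\lambda-H_N^\alpha).
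\]
Both sides are polynomials in $z$, so the identity holds on $\mathbb C$. The zero set of $F_N$ is $\X_N$.

\emph{Step 2: the large entries.} Define $t_n^\eps$, $\mathbf v_n^\eps$ and $F_N^\eps$ by replacing each $\sigma_n$ of modulus at most $\eps$ by $\EE[\sigma_1\mid|\sigma_1|\le\eps]$. At such a site, \eqref{tails} and $m_N\to0$ give $t_n^\eps=(z+U-b_\eps+o(1))/N$. At the other sites $t_n^\eps=\sigma_n+o(1)$.

The sums $Q_n=\sum_{l\le n}(A_l-J)$ are bounded, because $e^{2i\kappa}\ne1$. For small complex $y$,
\[
(I+yQ_n)^{-1}(I+yA_n)(I+yQ_{n-1})=D(y)+O(|y|^2).
\]
So if $y=O(1/N)$, a product of $l\le N$ consecutive factors $I+yA_n$ equals $D(ly)+O(1/N)$. Apply this between consecutive sites with $|\sigma_n|>\eps$. Since $\Pi_N\to\Pi$, we find that $F_N^\eps\to F^\eps$ in law, locally uniformly and jointly with $\Pi_N$.

\emph{Step 3: the small entries.} Condition on $U$ and on $\max_n|\sigma_n|\le K$, which keeps the $\sigma_n$ independent. Let $|z|\le R$; constants may depend on $K$ and $R$. By \eqref{tails} and \eqref{mom}, $|\EE t_n|+\EE|t_n|^2\le C/N$. The same bound holds for $t_n^\eps$, which is a conditional expectation of $t_n$. It follows that $\EE|\mathbf v_n|^2\le2(1+C/N)^n\le C$. The difference $\mathbf d_n=\mathbf v_n-\mathbf v_n^\eps$ satisfies
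\[
\mathbf d_n=(I+t_n^\eps A_n)\mathbf d_{n-1}+(t_n-t_n^\eps)A_n\mathbf v_{n-1},
\]
and the two terms are orthogonal in $L^2$. By \eqref{mom},
\[
\EE|\mathbf d_n|^2\le(1+C/N)\,\EE|\mathbf d_{n-1}|^2+C\eps^{2-\beta}/N .
\]
Thus $\EE|F_N(z)-F_N^\eps(z)|^2\le C\eps^{2-\beta}$. By the mean value inequality the same bound holds for the supremum over $|z|\le R-1$. The conditioning event fails with probability $O(K^{-\beta})$. The approximation theorem \cite[Theorem 3.2]{Bil} now gives $(\Pi_N,F_N)\to(\Pi,F)$ in law. Since $F\not\equiv0$, Hurwitz's theorem shows that the zeros of $F$ are real and that $(\Pi_N,\X_N)\to(\Pi,\X)$ in law.

\emph{Step 4: the outliers.} We need a two-sided version of Han's result, jointly with $\Pi_N$. Set the diagonal entries with $|\sigma_n|\le\eps$ to zero. This moves each eigenvalue by at most $\rho\eps$. The number and sizes of the remaining entries are tight, and their distances from each other and from the two ends tend to infinity in probability.

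For a remaining entry $v=\rho\sigma_n$, choose $y\in(-1,1)$ with $y^{-1}-y=v$. The vector $(y^{|l-n|})_l$ is an eigenvector up to an error $o(1)$, with eigenvalue $y+y^{-1}=\sgn(v)\sqrt{4+v^2}$. These vectors are asymptotically orthogonal, so each remaining entry yields one eigenvalue near the stated value. By the min-max principle, the number of eigenvalues outside $[-2,2]$ is at most the number of remaining entries, so there are no others.

The $|\mu_j|$ are distinct and exceed $2$. Letting $\eps\to0$ therefore gives $\mu_j(N)\to\mu_j$, jointly with $(\Pi_N,\X_N)$. Since $C_+>0$, some $\mu_j$ is positive, and so $\lambda_1(N)\to\lambda_\infty$ as well.

Finally, in the irrational case Lemma \ref{lemirr} shows that all subsequential limits coincide. In the rational case $(N+1)\kappa$ modulo $\pi$ has period $q$ in $N$.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{sec3}

We use the factorization theorem for the Cartwright class \cite[Lecture 17]{Lev}. Suppose $f$ is entire of exponential type, $f(0)\ne0$, and $\int_{\mathbb R}\log^+|f(x)|(1+x^2)^{-1}dx<\infty$. Then
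\[
f(z)=f(0)\,e^{ibz}\lim_{R\to\infty}\prod_{|y|<R}(1-z/y)
\]
for some real $b$, where $y$ runs over the zeros of $f$ with multiplicity.

\begin{proof}[Proof of Theorem \ref{thm2}, case (1)]
The set $\X$ is a countable set shifted by the independent variable $U$, so $F(0)\ne0$ almost surely. By Lemma \ref{lemL2} the factorization applies to $F$. Since $F$ is real on $\mathbb R$ and has real zeros, $b=0$. Thus $G=F/F(0)$, and $\X$ determines the function
\[
c(t)=\widehat G(t)/\widehat G(1)=\widehat F(t)/\widehat F(1).
\]
By Lemma \ref{lemBohr}, $|c(\pm\ell_S)|=\prod_{j\in S}r_j$, and $c$ vanishes elsewhere.

We have $1>r_1>r_2>\cdots$. So the maximum of $|c|$ on $(-1,1)$ is $r_1$, and it is attained exactly at $\pm(1-2x_1)$. Since $s_j^2=r_j^2/(1-r_j^2)$ and $\rho^2=4-E^2$,
\begin{equation}\label{mur}
\mu_j^2=\frac{4-E^2r_j^2}{1-r_j^2},
\end{equation}
which proves \eqref{norm}.

Put $y_j=x_j$ for all $j$ if $x_1<1/2$, and $y_j=1-x_j$ for all $j$ otherwise. We have recovered $(y_1,r_1)$. Suppose that $(y_j,r_j)$ is known for $j<n$. Reflection multiplies $\ell_S$ by $(-1)^{|S|}$, so the set of frequencies $\pm\ell_S$ with $S\subset\{1,\dots,n-1\}$ is known. Outside this set the maximum of $|c|$ is $r_n$, and it is attained exactly at $\pm(1-2y_n)$. This gives $r_n$ and the pair of candidates $\{y_n,1-y_n\}$.

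To choose between the candidates $y$, we test whether $c(1-2|y-y_1|)\ne0$. For $y=y_n$ the frequency is $\ell_{\{1,n\}}$, and the test succeeds. For $y=1-y_n$ the frequency is $1-2|1-x_1-x_n|$. By rational independence, this could equal $\pm\ell_S$ only for $S=\{1,n\}$. But $x_1$ and $x_n$ have equal coefficients here and opposite coefficients in $\ell_{\{1,n\}}$, so the test fails.

By induction and \eqref{mur}, we recover all $y_j$ and $|\mu_j|$. Each step is measurable, since it selects points from the countable sections of a Borel set of pairs $(\X,t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}, cases (2) and (3)]
Let $\kappa/\pi$ have denominator $q$, so that $\eta_j^q=1$. By case (1), $\X$ determines the numbers
\[
e_j=\big(c(1-2y_j)/r_j\big)^{2q}.
\]
The power $2q$ removes both $\eta_j$ and the sign of $\sin\delta_j$ from \eqref{gj}. Hence \eqref{coef} gives
\[
e_j=e_*\exp\big(\mp2iq\,(\Delta(x_j-)+\Delta(x_j))\big),
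\]
where $e_*$ has modulus one and does not depend on $j$. The upper sign applies if $x_1<1/2$, and the lower sign otherwise.

The $y_l$ are dense in $[0,1]$. Let $y_l$ decrease strictly to $y_j$. If $x_1<1/2$, then $x_l\downarrow x_j$, and both $\Delta(x_l-)$ and $\Delta(x_l)$ tend to $\Delta(x_j)$. Otherwise $x_l\uparrow x_j$, and both tend to $\Delta(x_j-)$. In either case
\[
\lim_{y_l\downarrow y_j}e_j/e_l=e^{2iq\delta_j}.
\]
We already know $|\delta_j|=\arcsin r_j$, and $\sin(2q\delta_j)\ne0$ almost surely. So this limit determines $\sgn\delta_j=\sgn\mu_j$, which proves case (2).

In case (3), the independence is part of Lemma \ref{lemirr}. The signs are i.i.d.\ and positive with probability $p$, and $\lambda_\infty=|\mu_j|$ exactly when $j$ is the first index with a positive sign. This gives the conditional law. The $|\mu_j|$ are distinct and determined by $\X$, so this law is a point mass only if $p=1$.
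\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Consider the functions $\Phi(\X)=\varphi(\sum_{y\in\X}f_1(y),\dots,\sum_{y\in\X}f_n(y))$, with $\varphi$ bounded and continuous and $f_l\in C_c(\mathbb R)$. They are dense, for convergence in probability, among measurable functions of $\X$. By Theorem \ref{thm2}(1), one of them satisfies $\PP(|\Phi(\X)-|\mu_1||\ge\gamma)<\gamma$. The event is closed, so Theorem \ref{thm1} and the portmanteau theorem give the claim. The same argument applies to $\lambda_\infty$ whenever $\X$ determines it.
\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{sec4}

Let $\kappa/\pi\notin\mathbb Q$, and let $\X^\eps$ be the zero set of $F^\eps$. These zeros are real by Hurwitz's theorem and Step 2 of Section \ref{sec2}, since $F_N^\eps$ is also the characteristic polynomial of a symmetric matrix, up to scaling. By Lemma \ref{lemirr}, $\X$ is stationary, so almost surely it has no point at $0$ or $h$. Hence $\X^\eps[0,h]\to\X[0,h]$ in probability. It therefore suffices to prove the estimates for $\X^\eps$, uniformly in $\eps\le1$.

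We first recall how a matrix $M\in SL_2(\mathbb R)$, acting on $\mathbb C=\mathbb R^2$, moves angles. The induced map $\theta\mapsto\theta'$ is increasing, commutes with translation by $\pi$, and satisfies
\begin{equation}\label{angles}
\frac{d\theta'}{d\theta}=|Me^{i\theta}|^{-2},\qquad
\sin(\theta_1'-\theta_2')=\frac{\sin(\theta_1-\theta_2)}{|Me^{i\theta_1}|\,|Me^{i\theta_2}|}.
\end{equation}
If $\theta_*$ is the most contracted direction, then $|Me^{i\theta}|\ge\|M\|\,|\sin(\theta-\theta_*)|$. Integrating, we find that for $0<d<\pi/2$
\begin{equation}\label{contract}
\text{the image of }[\theta_*+d,\ \theta_*+\pi-d]\text{ has length at most }\frac{2}{d\,\|M\|^2}.
\end{equation}

For $|g|<1$, let $T_gw=(w+g\bar w)/\sqrt{1-|g|^2}$. This is an element of $SL_2(\mathbb R)$ with inverse $T_{-g}$. For real $z$, let the angle $\phi_t(z)$ start at $0$, move at speed $z$, and be acted on by $T_{g_j^\eps}$ at each time $x_j$ with $|s_j|>\eps$. The jump is $\operatorname{Arg}(1+g_j^\eps e^{-2i\phi})$, which has modulus at most $|\delta_j|$. The function $\phi_1$ has positive derivative, and by \eqref{product},
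\[
\X^\eps=\{z:\Theta_\eps+\phi_1(z)\in\pi\mathbb Z\}.
\]
Put $\psi_t=\phi_t(h)-\phi_t(0)$. Since $\Theta_\eps$ is uniform and independent of $\phi$,
\begin{equation}\label{count}
\PP(\X^\eps[0,h]\ge2)=\EE\min\{1,(\psi_1/\pi-1)_+\},\qquad
\PP(\X^\eps[0,h]=0)=\EE(1-\psi_1/\pi)_+ .
\end{equation}

By Lemma \ref{lemirr}, $\psi$ is a Markov process. It has drift $h$, and at rate $1_{|s|>\eps}\,\nu(ds)$ it jumps to
\[
\psi'=\int_0^\psi|T_ge^{i\theta}|^{-2}\,d\theta,
\]
where $g$ is uniform on the circle of radius $|s|/\sqrt{1+s^2}$. Jumps preserve each interval $(n\pi,(n+1)\pi)$. For fixed $\theta$, the variable $|T_ge^{i\theta}|$ has the law of
\[
R_s=\big(1+2s^2+2|s|\sqrt{1+s^2}\cos\omega\big)^{1/2},\qquad\omega\text{ uniform on }[0,2\pi].
\]
The change of variables \eqref{angles}, together with $T_g^{-1}=T_{-g}$, gives
\begin{equation}\label{sym}
\EE R_s^{-2-a}=\EE R_s^a .
\end{equation}
In particular $\EE R_s^{-2}=1$, so $\psi_t-ht$ is a martingale. By Jensen's inequality, $\EE R_s^a\ge1$ for $a\ge0$.

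\begin{lemma}\label{lemPsi}
The function $\Psi(a)=\int(\EE R_s^a-1)\,\nu(ds)$ is finite for $0\le a<\beta$. As $u\downarrow0$ and $y\to\infty$,
\[
\Psi(\beta-u)\sim\frac Bu,\qquad \int\PP(\log R_s>y)\,\nu(ds)\sim\frac B\beta\,e^{-\beta y}.
\]
\end{lemma}

\begin{proof}
For bounded $s$ we have $\EE R_s^a-1=O(s^2)$, uniformly in $a\in[0,\beta]$. As $|s|\to\infty$, $R_s/|s|\to(2+2\cos\omega)^{1/2}$ uniformly in $\omega$. Both asymptotics now follow from $\nu(\{|s|>t\})=(C_++C_-)(\rho t)^{-\beta}$ and the beta integral $\EE(2+2\cos\omega)^{\beta/2}=\Gamma(1+\beta)/\Gamma(1+\beta/2)^2$.
\end{proof}

The next lemma gives an eigenfunction of the jumps. It is a form of the classical mean value property for eigenfunctions of the hyperbolic Laplacian \cite{Hel}.

\begin{lemma}\label{lemf}
For $\beta/2\le a<\beta$ and $0<\psi<\pi$, let
\[
f(\psi)=\int_0^\psi\Big(\frac{\sin\theta\,\sin(\psi-\theta)}{\sin\psi}\Big)^{a/2}d\theta,\qquad f(0)=0.
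\]
A jump with parameter $s$ satisfies $\EE f(\psi')=f(\psi)\,\EE R_s^a$. Moreover, with constants independent of $a$,
\[
f'(\psi)\le\frac{4f(\psi)}{\sin\psi},\qquad f(\psi)\le C\psi^{1+a/2}\ \ (\psi\le\tfrac\pi2),\qquad f(\psi)\ge c\,(\pi-\psi)^{-a/2}\ \ (\psi\ge\tfrac\pi2).
\]
\end{lemma}

\begin{proof}
Change variables in $f(\psi')$ using \eqref{angles}. The result is the integral defining $f(\psi)$, with an extra factor $|T_ge^{i\theta}|^{-a-2}$. Taking expectations and using \eqref{sym} gives the identity.

Next write $f(\psi)=\psi\int_0^1k^{a/2}\,du$, where $k=\sin(u\psi)\sin((1-u)\psi)/\sin\psi$. Since $\cot x\le1/x$ on $(0,\pi)$, we have $\partial_\psi\log k\le2/\psi-\cot\psi\le3/\sin\psi$. As $a<2$, this gives the bound on $f'$. For $\psi\le\pi/2$ we have $k\le\psi$. For $\psi\ge\pi/2$ and $u\in[1/3,2/3]$ we have $k\ge1/(4\sin\psi)$. These give the last two bounds.
\end{proof}

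\begin{proof}[Proof of Theorem \ref{thm3}, upper bound in (1)]
Let $L=\log(1/h)$ and $V=f+h^{1+a/2}$. Treating $\psi<h$ and $\psi\ge h$ separately in Lemma \ref{lemf}, we get $hf'\le CV$ on $[0,\pi-h]$. The jump part of the generator contributes at most $\Psi(a)V$.

Let $\tau$ be the first time that $\psi_t\ge\pi-h$. Then $e^{-(C+\Psi(a))t}V(\psi_t)$, stopped at $\tau$, is a nonnegative supermartingale. It starts at $h^{1+a/2}$. Since $\psi_\tau\in[\pi-h,\pi)$, we have $V(\psi_\tau)\ge ch^{-a/2}$. Therefore
\[
\PP(\tau\le1)\le Ch^{1+a}e^{\Psi(a)}.
\]
The process reaches $\pi$ only by its drift, after time $\tau$, and it never goes below $\pi$ afterwards. Optional stopping of $\psi_t-ht$ at the hitting time of $\pi$ gives $\EE(\psi_1-\pi)_+\le h\,\PP(\tau\le1)$. Take $a=\beta-u$ with $u=\sqrt{B/L}$. By \eqref{count} and Lemma \ref{lemPsi},
\[
\PP(\X^\eps[0,h]\ge2)\le Ch^{2+\beta}e^{uL+\Psi(\beta-u)}=h^{2+\beta}e^{(2\sqrt B+o(1))\sqrt L}.\qedhere
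\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}, lower bound in (1)]
Fix $\zeta\in(0,1/4)$, and split $[0,1]$ at $\zeta$ and $1-\zeta$. The jumps in the three intervals are independent.

\emph{The outer intervals.} Let $M_t$ be the product of the maps $T_g$ met since the start of the interval. For a unit vector $e$, the process $|M_te|^{\beta/2}$ is a submartingale with mean at most $e^{\Psi(\beta/2)}$. By Doob's inequality there is $K\ge1$, independent of $\eps$, such that $\sup_t\|M_t\|\le K$ with probability at least $1/2$.

On this event, the angle maps of $M_t$ and $M_t^{-1}$ have derivative at least $K^{-2}$. After pulling back by $M_t$, the angle $\phi_t(0)$ is constant, while $\phi_t(h)$ is continuous and increases at speed at least $hK^{-2}$. Put $d=h\zeta K^{-4}$. On the first interval we obtain $\psi_\zeta\ge d$. On the last interval we obtain that $\psi_{1-\zeta}\ge\pi-d/2$ implies $\psi_1\ge\pi+d/2$.

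\emph{The middle interval.} Let $M$ be the product of all its jump maps, and suppose that $\psi_\zeta\ge d$. By monotonicity, $\psi_{1-\zeta}$ is at least the length of the image under $M$ of the arc $[\phi_\zeta(0),\phi_\zeta(0)+d]$. The law of $M$ is invariant under conjugation by rotations. Given the value of $\|M\|>1$, the most contracted direction therefore lies in the middle third of this arc with probability $d/(3\pi)$. If this happens and $\|M\|\ge4/d$, then \eqref{contract} shows that the complementary arc has an image of length at most $6/(d\|M\|^2)<d/2$. Thus $\psi_{1-\zeta}\ge\pi-d/2$. By \eqref{count}, for small $h$,
\begin{equation}\label{low}
\PP(\X^\eps[0,h]\ge2)\ge\frac14\cdot\frac d{3\pi}\cdot\frac d{2\pi}\ \PP\big(Y\ge\log(4/d)\big),\qquad Y=\log|Me|,
\end{equation}
where $e$ is a fixed unit vector.

\emph{The tail of $Y$.} By rotation invariance, $Y$ is a compound Poisson sum of terms $\log R_s$, with intensity $(1-2\zeta)1_{|s|>\eps}\,\nu(ds)$. Write $Y=Y'+Y''$, where $Y''$ collects the terms larger than a constant $y_0\ge1$. These terms come only from $|s|>1$, so the law of $Y''$ does not depend on $\eps$. The two parts are independent and $\EE e^{-2Y}=1$. Hence $\EE e^{-2Y'}\le1/\PP(Y''=0)$, and $\PP(Y'\ge-C)\ge1/2$ for some $C$ independent of $\eps$.

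Put $B'=(1-3\zeta)B$. By Lemma \ref{lemPsi}, if $y_0$ is large then $Y''$ stochastically dominates the sum of the points of a Poisson process with intensity $B'e^{-\beta y}dy$ on $(y_0,\infty)$. Let $L'=\log(4/d)+C=L+O(1)$. Keeping only the event that this process has exactly $n$ points, we get, for $ny_0<L'$,
\[
\PP(Y''\ge L')\ge c\,\frac{(B')^n}{n!}\int_{L'}^{L'+1}e^{-\beta y}\,\frac{(y-ny_0)^{n-1}}{(n-1)!}\,dy .
\]
For $n=\lfloor\sqrt{B'L'}\rfloor$, Stirling's formula shows that the right side is $\exp(-\beta L+2\sqrt{B'L}+O(\log L))$. Insert this in \eqref{low}, let $h\to0$, and then let $\zeta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}, case (2)]
The jumps of the martingale $\psi_t-ht$ have modulus at most $2|\arctan s|<\pi$, and $\int(\arctan s)^2\,\nu(ds)<\infty$. For $|x|\le\pi$ and $u>0$ we have $e^{-ux}-1+ux\le e^{u\pi}x^2/\pi^2$. The exponential supermartingale then gives $\EE e^{-u(\psi_1-h)}\le\exp(Ce^{u\pi})$. Taking $u=\pi^{-1}\log h$ and using \eqref{count}, we obtain
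\[
\PP(\X^\eps[0,h]=0)\le\PP(\psi_1\le\pi)\le\exp\Big(-\frac h\pi\log h+O(h)\Big).
\]

For the lower bound, fix a small $\zeta>0$ and divide $[0,1]$ into $n=\lceil h/(\pi-6\zeta)\rceil$ equal cells. Suppose that $\psi\le3\zeta$ at the start of a cell. With probability at least $c_\zeta/n$, the cell contains exactly one point with $|s|>2/\zeta$, and this point lies in the final fraction $\zeta/\pi$ of the cell. Condition on this event. The other jumps form a martingale of variance $O(1/n)$, which stays within $\zeta/2$ of zero with probability $1-O_\zeta(1/n)$.

In that case $\psi\le\pi-2\zeta$ just before the large jump. With conditional probability at least $\zeta/\pi$, the most contracted direction of this jump is at distance at least $\zeta/2$ from the arc between the two phases. Since $\|T_g\|\ge|s|>2/\zeta$, \eqref{contract} then gives $\psi\le\zeta$ just after the jump. The remaining drift and the remaining jumps each add at most $\zeta$, so $\psi\le3\zeta$ at the end of the cell.

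By the Markov property, $\PP(\psi_1\le3\zeta)\ge(c'_\zeta/n)^n$ for large $h$. Use \eqref{count}, let $h\to\infty$, and then let $\zeta\to0$.
\end{proof}

\end{document}
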